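\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Def}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rplus}{\mathbb{R}_+}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Var}{Var}

\title[Liouville distributions: a proof by merging coordinates]{On Heredia's weighted Poincar\'e inequality for multivariate Liouville distributions -- A proof by merging coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Heredia lifts a weighted Poincar\'e inequality for the sum of the coordinates of a multivariate Liouville vector to the whole vector, with an explicit constant that is finite under an integrability condition on the weight. Its original proof depends on the spectral gap of the Dirichlet distribution. We prove the same statement by a short induction on the dimension, in which two coordinates are replaced by their sum. The only auxiliary Poincar\'e inequality is the one-dimensional one for the Beta distribution, whose proof is included. The sharp inequality for the Dirichlet distribution comes out as a by-product.
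\end{abstract}

\maketitle

\section{Introduction}
Poincar\'e inequalities for product measures follow from one-dimensional ones by induction on the number of variables, an argument known as tensorization. For dependent variables, a common substitute is to separate a radial part from an angular part. Bobkov \cite{bobkov} and Bonnefont, Joulin and Ma \cite{bjm} treated spherically symmetric measures in this way, controlling the angular part by the spectral gap of the sphere.

Heredia \cite{heredia} recently adapted this method to multivariate Liouville distributions, in a work motivated by global sensitivity analysis. His main result \cite[Theorem 3.1]{heredia} assumes a weighted Poincar\'e inequality for the sum of the coordinates and deduces one for the whole vector, whose constant is finite when a certain integral $K$ involving the weight is finite. Here the angular part has a Dirichlet distribution, and the proof quotes the sharp Poincar\'e inequality for that measure. This is a multidimensional theorem in its own right. It follows from Shimakura's spectral analysis of the Wright--Fisher operator \cite{shimakura}. Miclo \cite{miclo} derived it from the representation by independent gamma variables, and Last and Picker \cite{last} prove its version for the Dirichlet--Ferguson process by a chaos expansion. The most economical complete proof of Heredia's theorem that we can assemble from these works has four stages: a one-dimensional inequality for the gamma distribution, its tensorization, a projection onto the simplex, and the radial argument of \cite{heredia}.

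The purpose of this note is to replace the last three stages by a single induction, which is the usual tensorization argument with one added use of the Cauchy--Schwarz inequality. The observation is that merging two coordinates into their sum changes neither the hypothesis of the theorem nor its constant, and splits off an independent Beta variable. The theorem can therefore serve as its own induction hypothesis. No analysis on the simplex, matrix-valued weight, spectral theory or approximation by smooth functions is involved.

The individual ingredients are known. The stability of Liouville distributions under merging is classical, see \cite{fkn}. The variance decomposition, and the weighted Cauchy--Schwarz inequality that produces $K$, are taken from \cite{bobkov,bjm,heredia}; we apply them to a different factorization of the measure. Induction on the dimension starting from the Beta case was used by Stannat \cite{stannat} to prove logarithmic Sobolev inequalities for Dirichlet distributions. Our contribution is to notice that, for Heredia's statement, such an induction closes with no loss in the constant.

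Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} contains the theorem and its proof, followed by the consequence for the Dirichlet distribution. The Beta inequality is proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}
We write $\Rplus=(0,\infty)$, and $T\#\nu$ for the image of a measure $\nu$ under a map $T$. A function on an open set is called weakly differentiable if it belongs to $W^{1,1}_{\mathrm{loc}}$. Such functions obey the chain rule under smooth diffeomorphisms. Moreover, when some of the variables are fixed, almost every section is weakly differentiable, and its derivatives are the sections of the derivatives (see \cite[Sections 2.1 and 2.2]{ziemer}).

\begin{Def}
Let $\nu$ be a probability measure with a positive density on an open interval, and let $w$ be a positive measurable function on this interval. A Poincar\'e inequality with weight $w$ holds for $\nu$ if there is $C<\infty$ such that
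\[
\Var_\nu(h)\le C\int w\,(h')^2\,d\nu
\]
for every weakly differentiable $h\in L^2(\nu)$. The least such $C$ is denoted by $C_P(\nu,w)$.
\end{Def}

We use two tools. The first is the decomposition of the variance under a product of probability measures: if $F\in L^2(\pi\otimes\nu)$ and $h(t)=\int F(t,\cdot)\,d\nu$, then adding and subtracting $\int h^2\,d\pi$ gives
\begin{equation}
\label{eq:variance}
\Var_{\pi\otimes\nu}(F)=\int \Var_\nu\bigl(F(t,\cdot)\bigr)\,d\pi(t)+\Var_\pi(h).
\end{equation}
The second concerns the Beta distribution $\pi$ with parameters $a,b>0$, whose density on $(0,1)$ is proportional to $t^{a-1}(1-t)^{b-1}$ and whose mean is $a/(a+b)$. As shown in the Appendix, every weakly differentiable $h\in L^2(\pi)$ satisfies
\begin{equation}
\label{eq:beta}
\Var_\pi(h)\le \frac{1}{a+b}\int_0^1 t(1-t)\,h'(t)^2\,d\pi(t).
\end{equation}

\section{Main result: Heredia's inequality by induction on the dimension}
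\label{sec:main}
In every dimension, $s(x)$ denotes the sum of the coordinates of $x$. Let $\alpha\in\Rplus^n$, put $\abs{\alpha}=\alpha_1+\dots+\alpha_n$, and let $g\colon\Rplus\to\Rplus$ be measurable. The multivariate Liouville distribution with parameters $(\alpha,g)$ is the probability measure $\mu$ on $\Rplus^n$ with density proportional to
\begin{equation}
\label{eq:density}
g(s(x))\prod_{i=1}^n x_i^{\alpha_i-1},
\end{equation}
this function being assumed integrable. We let $\mu_S$ be the one-dimensional Liouville distribution with parameters $(\abs{\alpha},g)$, whose density is proportional to $s^{\abs{\alpha}-1}g(s)$.

Let us describe how two coordinates are merged. For $n\ge2$, set $\beta=\alpha_1+\alpha_2$ and
\[
T(t,y)=\bigl(tr,(1-t)r,x_3,\dots,x_n\bigr),\qquad t\in(0,1),\quad y=(r,x_3,\dots,x_n)\in\Rplus^{n-1}.
\]
This is a diffeomorphism onto $\Rplus^n$ with Jacobian determinant $r$, and $s(T(t,y))=s(y)$. In the variables $(t,y)$, the density \eqref{eq:density} thus becomes
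\[
t^{\alpha_1-1}(1-t)^{\alpha_2-1}\ \times\ g(s(y))\,r^{\beta-1}\prod_{i=3}^n x_i^{\alpha_i-1}.
\]
In other words,
\begin{equation}
\label{eq:merge}
\mu=T\#(\pi\otimes\nu),
\end{equation}
where $\pi$ is the Beta distribution with parameters $\alpha_1,\alpha_2$, and $\nu$ is the Liouville distribution on $\Rplus^{n-1}$ with parameters $((\beta,\alpha_3,\dots,\alpha_n),g)$. The measures $\nu$ and $\mu$ have the same $\abs{\alpha}$ and $g$, hence the same $\mu_S$.

We also record that, for every $i$ and every measurable $\varphi\ge0$,
\begin{equation}
\label{eq:mean}
\int x_i\,\varphi(s(x))\,d\mu(x)=\frac{\alpha_i}{\abs{\alpha}}\int s\,\varphi(s)\,d\mu_S(s).
\end{equation}
This is trivial for $n=1$, and it passes from $\nu$ to $\mu$ by \eqref{eq:merge}, because $t$ and $1-t$ have means $\alpha_1/\beta$ and $\alpha_2/\beta$ under $\pi$.

We can now state the theorem. The assumption $K<\infty$ only discards the case where the constant is infinite.

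\begin{theorem}[{Heredia \cite[Theorem 3.1]{heredia}}]
\label{thm:main}
Let $\mu$ be the Liouville distribution on $\Rplus^n$ with parameters $(\alpha,g)$. Assume that a Poincar\'e inequality with weight $w_S$ holds for $\mu_S$, and that
\[
K=\int_{\Rplus}\frac{s^2}{w_S(s)}\,d\mu_S(s)<\infty.
\]
Then every weakly differentiable $f\in L^2(\mu)$ satisfies
\begin{equation}
\label{eq:main}
\Var_\mu(f)\le\max\left(C_P(\mu_S,w_S),\frac{K}{\abs{\alpha}}\right)
\int_{\Rplus^n}\frac{w_S(s(x))}{s(x)}\sum_{i=1}^n x_i\left(\frac{\partial f}{\partial x_i}(x)\right)^2d\mu(x).
\end{equation}
\end{theorem}

\begin{proof}
Write $M$ for the maximum in \eqref{eq:main}, and $v=w_S(s)/s$. We argue by induction on $n$. For $n=1$ we have $\mu=\mu_S$, and \eqref{eq:main} holds by hypothesis.

Let $n\ge2$. We may assume that the integral in \eqref{eq:main} is finite. Put $F=f\circ T$ and $f_i=(\partial f/\partial x_i)\circ T$. Since $\partial_rF=tf_1+(1-t)f_2$ and $\partial_tF=r(f_1-f_2)$, expanding the squares gives
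\begin{equation}
\label{eq:energy}
r\,(\partial_rF)^2+\frac{t(1-t)}{r}\,(\partial_tF)^2=tr\,f_1^2+(1-t)r\,f_2^2=x_1f_1^2+x_2f_2^2.
\end{equation}
By \eqref{eq:merge}, $\Var_\mu(f)$ is the sum of the two terms on the right of \eqref{eq:variance}. For the first one, the induction hypothesis applies to $\nu$, with the same $v$ and $M$, and yields
\begin{equation}
\label{eq:first}
\int\Var_\nu\bigl(F(t,\cdot)\bigr)\,d\pi(t)\le M\iint v\left(r\,(\partial_rF)^2+\sum_{i=3}^n x_if_i^2\right)d\nu\,d\pi.
\end{equation}
For the second one, \eqref{eq:mean} applied to $\nu$ gives $\int (r/v)\,d\nu=\beta K/\abs{\alpha}\le\beta M$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
h'(t)^2\le\left(\int\abs{\partial_tF}\,d\nu\right)^2\le\beta M\int\frac{v}{r}\,(\partial_tF)^2\,d\nu.
\end{equation}
(The last expression is locally integrable in $t\in(0,1)$, by \eqref{eq:energy} and the finiteness of the integral in \eqref{eq:main}. Fubini's theorem against a test function of $t$ therefore shows that $h=\int F\,d\nu$ does have the weak derivative $h'=\int\partial_tF\,d\nu$.) The constant in the Beta inequality \eqref{eq:beta} is $1/\beta$, so that \eqref{eq:cs} gives
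\begin{equation}
\label{eq:second}
\Var_\pi(h)\le M\iint v\,\frac{t(1-t)}{r}\,(\partial_tF)^2\,d\nu\,d\pi.
\end{equation}
By \eqref{eq:energy}, the sum of \eqref{eq:first} and \eqref{eq:second} is \eqref{eq:main}.
\end{proof}

The same induction also proves the inequality that \cite{heredia} takes as an input. For $n\ge2$, the Dirichlet distribution $\Pi_\alpha$ is the law of $z=(x_1,\dots,x_{n-1})/s(x)$ when the $x_i$ are independent gamma variables with shapes $\alpha_i$, that is, when $g(s)=e^{-s}$. It is carried by the open simplex $\{z\in\Rplus^{n-1}: s(z)<1\}$.

\begin{corollary}[Shimakura \cite{shimakura}]
Let $n\ge2$ and $\alpha\in\Rplus^n$. Every weakly differentiable $u\in L^2(\Pi_\alpha)$ satisfies
\[
\Var_{\Pi_\alpha}(u)\le\frac{1}{\abs{\alpha}}\int\left(\sum_{i=1}^{n-1}z_i\left(\frac{\partial u}{\partial z_i}\right)^2-\left(\sum_{i=1}^{n-1}z_i\frac{\partial u}{\partial z_i}\right)^2\right)d\Pi_\alpha(z).
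\]
\end{corollary}

\begin{proof}
Take $g(s)=e^{-s}$ and $w_S(s)=s^2$, so that $K=1$, and run the induction above on functions that are homogeneous of degree zero. This class is preserved by $f\mapsto F(t,\cdot)$, and in dimension one it consists of the constants. The hypothesis on $\mu_S$, which was used only in dimension one, is then unnecessary, and we may take $M=1/\abs{\alpha}$.

Apply the resulting inequality to $f(x)=u(z)$. Set $z_n=x_n/s(x)$, $u_i=\partial u/\partial z_i$ for $i<n$, $u_n=0$, and $\bar u=\sum_{i=1}^n z_iu_i$. Then $\partial f/\partial x_i=(u_i-\bar u)/s(x)$ for all $i\le n$, so the integrand in \eqref{eq:main} equals
\[
\sum_{i=1}^n z_i(u_i-\bar u)^2=\sum_{i=1}^{n-1}z_iu_i^2-\bar u^2.\qedhere
\]
\end{proof}

\appendix
\section{The one-dimensional inequality for the Beta distribution}
We prove \eqref{eq:beta} by the classical Cauchy--Schwarz argument for variance bounds, which goes back to Chen \cite{chen} and to Cacoullos and Papathanasiou \cite{cacoullos,cp}. Let $p$ be the density of $\pi$, let $m=a/(a+b)$, and put $q(t)=t(1-t)p(t)/(a+b)$. The function $q$ tends to zero at $0$ and at $1$, and $q'(t)=(m-t)p(t)$. Hence
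\[
q(u)=\int_0^u(m-t)\,p(t)\,dt=\int_u^1(t-m)\,p(t)\,dt.
\]
Choose the locally absolutely continuous representative of $h$. The Cauchy--Schwarz inequality, followed by Tonelli's theorem on each side of $m$, gives
\begin{align*}
\Var_\pi(h)\le\int_0^1\bigl(h(t)-h(m)\bigr)^2p(t)\,dt
&\le\int_0^1(t-m)\left(\int_m^t h'(u)^2\,du\right)p(t)\,dt\\
&=\int_0^1h'(u)^2\,q(u)\,du,
\end{align*}
which is \eqref{eq:beta}.

\end{document}
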